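\documentclass[oneside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pf}[1]{\vspace{0.15in}\noindent\textbf{Proof of #1}:\ \ }
\newcommand{\done}{\hfill$\Box$}

\begin{document}
\title{\huge Sparse Random Features for the RBF Kernel\\ with the Optimal Variance Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Li (2016) derived the asymptotic variance of ``normalized random Fourier features (NRFF)'' for the RBF kernel $K=e^{-\gamma(1-\rho)}$, where $\rho$ is the correlation of two data vectors. With $k$ nonzeros per vector, this variance tends to $1/k$ as $K\to0$. Hashing for the min-max kernel, by contrast, has a variance that vanishes with the similarity.

\vspace{0.08in}

\noindent We introduce ``random cap features (RCF)''. They use $k$ nonzeros per vector on average and give an unbiased bilinear estimator of $K$ with variance at most
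$2\gamma^2(17+2\log\gamma)^2K^{4/(3+\rho)}/k$.
For each fixed $\rho<1$, this is smaller than the variance of NRFF by a factor exponential in $\gamma$. Some weights of the estimator are negative, so we also construct an ordinary nonnegative feature map with the same exponent and a small prescribed bias.

\vspace{0.08in}

\noindent We then prove matching lower bounds in high dimension. To reach a fixed relative error on all pairs with $\rho\geq0$, the best feature map needs $e^{(2/3+o(1))\gamma}$ nonzeros. NRFF, orthogonal random features, and all other dense maps need at least $e^{(2-o(1))\gamma}$. We find the exact exponent for every range $\rho\ge\rho_0\ge0$. Among nonnegative maps we also find it for the whole sphere, where it equals $12-8\sqrt2$.
\end{abstract}

\section{Introduction}

A linear learner can use a nonlinear kernel once the data have been hashed to vectors whose inner products approximate that kernel. Its running time then depends mainly on the number of nonzeros in a hashed vector. This is the cost by which Li~\cite{Li} compares linearization methods. In this paper we ask how accurate a linearization of the RBF kernel can be at a given number of nonzeros.

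As in~\cite{Li}, data vectors $u,v\in\mathbb{R}^D$ have unit $l_2$ norm, $\rho=\langle u,v\rangle$, and
\begin{align}
K=K(\rho)=e^{-\gamma(1-\rho)} .
\end{align}
We assume $\gamma\ge1$. Logarithms are natural.

\subsection{The Variance of NRFF and Related Methods}

Random Fourier features (RFF)~\cite{RR} estimate $K$ from $k$ cosines of random projections. Theorem~3 of~\cite{Li} states that, after the feature vectors are normalized, $\sqrt k$ times the estimation error is asymptotically normal with mean zero. The variance given there factors as
\begin{align}\label{eqn_NRFF}
V_{n,\rho,\gamma}=\left(1-K^2\right)^2\left(1+K^2/4\right).
\end{align}
This tends to 1 as $K\to0$. Generalized consistent weighted sampling (GCWS) estimates a min-max similarity $g$ with variance $g(1-g)$ per nonzero. Since most pairs in a dataset are dissimilar, Li offers this difference as a reason for the better classification results of GCWS.

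Other dense methods share the weakness. Sine and cosine pairs have variance $(1-K^2)^2$ per coordinate~\cite{SS}. Positive random features~\cite{Performer} have variance $e^{4\gamma\rho}-K^2$, which is at least $1-K^2$ for $\rho\ge0$. Orthogonal and coupled frequencies~\cite{ORF,Reid} reduce the variance of RFF, but Theorem~\ref{thm_cost}(c) shows that in high dimension no dense map improves its exponential rate.

Sparse features have also been studied. Random binning~\cite{RR} cannot represent the RBF kernel, and its weighted version~\cite{WLSH} was developed to handle a class of smoother kernels. The closest idea to ours is due to Charikar and Siminelakis~\cite{CS17,CS19}. They estimate kernel sums by hashing, and in~\cite{CS19} they combine several spherical hash families, each responsible for one range of $\rho$. Their estimators evaluate the true kernel on colliding pairs, so they do not linearize it.

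\subsection{Sparse Feature Maps}

A \emph{feature map} $\Phi$ is a random, jointly measurable map from the unit sphere to finitely supported real sequences. Its law does not depend on the data, and its estimate of $K$ is $\langle\Phi(u),\Phi(v)\rangle$. Its \emph{cost} is at most $k$ if, for every $u$, the expected number of nonzeros of $\Phi(u)$ is at most $k$. The coordinates may be dependent and the estimate may be biased, as they are for NRFF.

\subsection{Random Cap Features (RCF)}

Our coordinates are indicators $1\{\langle r,u\rangle>\tau\}$ of spherical caps, with $r$ Gaussian. Such filters are standard in near neighbor search~\cite{BDGL,Christiani}. We will write $K$ exactly as a mixture of their collision probabilities. Let $p(\tau)=\mathbf{Pr}\{N(0,1)>\tau\}$ and $a=2\sqrt\gamma$. For $\tau\geq0$ define
\begin{align}
&c_\lambda(\tau)=e^{-2\lambda}\cosh\left(2\sqrt\lambda\,\tau\right),
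&&W(\tau)=2\gamma\int_0^\infty\frac{c_\gamma(\tau)-c_{\gamma+s}(\tau)}{s^{3/2}}\,ds,\\
&A(\tau)=e^{-\max(a-\tau,\,0)^2/2},
&&Z=\int_0^\infty\frac{|W(\tau)|\,p(\tau)}{A(\tau)}\,d\tau .
\end{align}
The integral defining $W$ converges because $c_\lambda(\tau)$ is smooth and bounded in $\lambda\ge\gamma$. We will show that
\begin{align}\label{eqn_Z}
0<Z\le Z_\gamma:=\gamma(17+2\log\gamma).
\end{align}
Thresholds are drawn from the density $\mu=|W|p/(AZ)$ and receive the weight $w=ZA\,\mathrm{sign}(W)$. Algorithm~\ref{alg_RCF} gives the procedure. Each sample has one nonzero on average.

\begin{algorithm}
\textbf{Input:} Unit vector $u\in\mathbb{R}^D$. All random draws are shared by all data vectors.

\vspace{0.05in}
For $j$ from 1 to $k$

\hspace{0.25in}$\tau_j\sim\mu$, \ \ $N_j\sim Poisson(1/p(\tau_j))$, \ \ $r_{j1},\dots,r_{jN_j}\sim N(0,I_D)$ i.i.d.

\hspace{0.25in}$B_j(u)\leftarrow\left(1\{\langle r_{ji},u\rangle>\tau_j\}\right)_{i=1}^{N_j}$

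End For

\vspace{0.05in}
\textbf{Output:} Binary vectors $B_1(u),\dots,B_k(u)$
\caption{Random Cap Features (RCF).}\label{alg_RCF}
\end{algorithm}

\section{RBF Kernel and the Variance of Random Cap Features}

Our first result is the counterpart of Theorem~3 of~\cite{Li}.

\begin{theorem}\label{thm_RCF}
For every $D$, $k$, $\gamma\ge1$ and $\rho\in[-1,1]$, the estimator
\begin{align}\label{eqn_est}
\hat K=e^{-2\gamma}+\frac1k\sum_{j=1}^k w(\tau_j)\,\langle B_j(u),B_j(v)\rangle
\end{align}
has mean $K$ and variance $V_{c,\rho,\gamma}/k$, where
\begin{align}\label{eqn_V}
V_{c,\rho,\gamma}\le 2Z_\gamma^2\,K^{4/(3+\rho)} .
\end{align}
As $k\to\infty$, we have $\sqrt k\,(\hat K-K)\overset{D}{\Longrightarrow}N(0,V_{c,\rho,\gamma})$.

If the terms with $\tau_j>a$ are deleted, the remaining weights are nonnegative and the variance bound still holds. For $\rho>-1$, the absolute bias is then at most $Z_\gamma e^{-\gamma(1-\rho)^2/(1+\rho)}K$.
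\end{theorem}

For fixed $\rho<1$ and growing $\gamma$, the bound (\ref{eqn_V}) decays exponentially while (\ref{eqn_NRFF}) tends to 1. Because $4/(3+\rho)>1$, it eventually falls below $K(1-K)$, the variance of GCWS at an equal similarity value. Its exponent is also better than that of positive random features for all $|\rho|<1$.

Table~\ref{tab} evaluates the bound at three tuned values of $\gamma$ reported in~\cite{Li}. The gain is confined to small kernel values. Near $\rho=1$, NRFF has the smaller variance.

\begin{table}[h]
\caption{The upper bound (\ref{eqn_V}), rounded. For NRFF, every entry would lie between $0.99$ and $1$.}\label{tab}
\begin{center}
\begin{tabular}{l c c c}
\hline\hline
$\gamma$ (dataset in~\cite{Li}) & $\rho=0$ & $\rho=0.5$ & $\rho=0.75$\\\hline
11 (Letter) & $4.9\times10^{-2}$ & $2.1\times10^{2}$ & $6.1\times10^{3}$\\
35 (Webspam20k) & $7.7\times10^{-15}$ & $2.9\times10^{-3}$ & $1.3\times10^{2}$\\
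90 (Covertype25k) & $8.4\times10^{-46}$ & $5.1\times10^{-16}$ & $4.1\times10^{-4}$\\
\hline\hline
\end{tabular}
\end{center}
\end{table}

The estimator (\ref{eqn_est}) is bilinear, which is enough for kernel sums and matrix-vector products. However, thresholds above $a$ can carry negative weights and can require very many projections. Deleting them is harmless unless $\rho$ is close to 1. The next theorem covers that range too, by smoothing the caps. It gives an ordinary feature map, which a linear SVM can use directly.

\begin{theorem}\label{thm_smooth}
There is an absolute constant $C$ with the following property. Let $\gamma\ge1$, $0<\delta\le1/2$, and $\Lambda=\sqrt{\gamma\log(\gamma/\delta)}+\log(\gamma/\delta)$. For every $D$ and every integer $n\ge1$, there is a nonnegative feature map $\Phi$ of cost at most $ne^{C\Lambda}$ such that, for all $u,v$,
\begin{align}
\left|E\langle\Phi(u),\Phi(v)\rangle-K\right|\le\delta K,\hspace{0.3in}
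Var\langle\Phi(u),\Phi(v)\rangle\le\frac{e^{C\Lambda}}{n}K^{4/(3+\rho)} .
\end{align}
It uses at most $ne^{2\gamma+C\Lambda}$ Gaussian projections in expectation.
\end{theorem}

Section~\ref{sec_opt} reduces the number of projections and shows that some bias is unavoidable.

\pf{Theorem~\ref{thm_RCF}}
Let $x,y$ be standard normal with correlation $\rho$. Write
\begin{align}\notag
F_\tau(\rho)=\mathbf{Pr}\{x>\tau,\ y>\tau\},\hspace{0.3in} q=q(\rho)=\frac{1-\rho}{1+\rho}.
\end{align}
For $\tau\geq0$ we have $F_\tau(-1)=0$ and $F_\tau(1)=p(\tau)$. Plackett's identity~\cite{Plackett} gives
\begin{align}\notag
F_\tau'(\rho)=\frac{e^{-\tau^2/(1+\rho)}}{2\pi\sqrt{1-\rho^2}},\hspace{0.3in}|\rho|<1 .
\end{align}
We also need two elementary integrals, valid for $b>0$:
\begin{align}\notag
\int_0^\infty c_\lambda(\tau)e^{-\tau^2/b}d\tau=\frac{\sqrt{\pi b}}{2}e^{-\lambda(2-b)},\hspace{0.3in}
\int_0^\infty\frac{1-e^{-bs}}{s^{3/2}}ds=2\sqrt{\pi b}.
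\end{align}

\emph{The mixture.} Split $W=W_1-W_2$, where
\begin{align}\notag
W_1=4\sqrt{2\pi}\,\gamma\,c_\gamma,\hspace{0.3in}
W_2=2\gamma\int_0^\infty\frac{c_{\gamma+s}-e^{-2s}c_\gamma}{s^{3/2}}ds .
\end{align}
The last integrand is nonnegative because $e^{2\lambda}c_\lambda$ is nondecreasing in $\lambda$. By Tonelli's theorem and the two integrals,
\begin{align}\notag
\int_0^\infty W_1F'_\tau(\rho)\,d\tau=\gamma K\frac{\sqrt2}{\sqrt{1-\rho}},\hspace{0.3in}
\int_0^\infty W_2F'_\tau(\rho)\,d\tau=\gamma K\frac{\sqrt2-\sqrt{1-\rho}}{\sqrt{1-\rho}} .
\end{align}
Both expressions are integrable over $\rho\in(-1,1)$, and their difference is $\gamma K=dK/d\rho$. Integrating from $-1$ yields
\begin{align}\label{eqn_mix}
K(\rho)=e^{-2\gamma}+\int_0^\infty W(\tau)F_\tau(\rho)\,d\tau,\hspace{0.3in}
\int_0^\infty W_2\,p\le\int_0^\infty W_1\,p<\infty .
\end{align}
If $\tau\le a$ and $\lambda\ge\gamma$, then
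$\partial_\lambda\log c_\lambda(\tau)=-2+\frac{\tau}{\sqrt\lambda}\tanh(2\sqrt\lambda\tau)\le0$.
Hence $0\le W\le W_1$ on $[0,a]$.

\emph{The constant $Z$.} The Mills ratio $m(\tau)=\sqrt{2\pi}\,p(\tau)e^{\tau^2/2}$ is decreasing and is at most $\min(\sqrt{\pi/2},\,1/\tau)$. We have $W_1p=4\gamma\,mG$, where
\begin{align}\notag
G(\tau)=\frac12\left[e^{-(\tau-a)^2/2}+e^{-(\tau+a)^2/2}\right]\le A(\tau),\hspace{0.3in}\int_0^\infty G=\sqrt{\pi/2}.
\end{align}
On $(a,\infty)$ we have $A=1$ and $|W|\le W_1+W_2$. Using (\ref{eqn_mix}) and $a=2\sqrt\gamma\ge2$,
\begin{align}\notag
Z\le4\gamma\left[\int_0^am+\int_a^\infty mG+\int_0^\infty mG\right]
\le4\gamma\left[\sqrt{\frac\pi2}+\log a+\frac12\sqrt{\frac\pi2}+\frac\pi2\right]\le Z_\gamma .
\end{align}
Also $Z>0$ by (\ref{eqn_mix}). This proves (\ref{eqn_Z}).

\emph{The moments.} Let $U=w(\tau_1)\langle B_1(u),B_1(v)\rangle$. Given $\tau_1=\tau$, the inner product is Poisson with mean $\theta=F_\tau(\rho)/p(\tau)$. Since $\mu w=Wp$, (\ref{eqn_mix}) gives $EU=K-e^{-2\gamma}$. If $\rho=-1$, then $U=0$. Otherwise, because $m$ is decreasing,
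\begin{align}\label{eqn_F}
F_\tau(\rho)\le\mathbf{Pr}\{x+y>2\tau\}=p\left(\tau\sqrt{1+q}\right)\le p(\tau)e^{-q\tau^2/2}.
\end{align}
It follows that
\begin{align}\label{eqn_U2}
EU^2=Z^2E\left[A^2(\theta+\theta^2)\right]
\le2Z^2\max_{0\le\tau\le a}e^{-(a-\tau)^2-q\tau^2/2}
=2Z^2e^{-a^2q/(2+q)}=2Z^2K^{4/(3+\rho)},
\end{align}
where we used $q/(2+q)=(1-\rho)/(3+\rho)$. The $k$ terms of (\ref{eqn_est}) are i.i.d., so (\ref{eqn_V}) and the normal limit follow.

Deleting the thresholds above $a$ cannot increase $EU^2$. By (\ref{eqn_F}), it changes the mean by at most
\begin{align}\notag
e^{-qa^2/2}\int_a^\infty|W|\,p\le Ze^{-2\gamma q}=Ze^{-\gamma(1-\rho)^2/(1+\rho)}K .
\end{align}
\done

\pf{Theorem~\ref{thm_smooth}}
Set
\begin{align}\notag
&L=30\log(\gamma/\delta),\hspace{0.25in}\beta=\sqrt{2\gamma L}+2L,\hspace{0.25in}\gamma'=\gamma+\beta,\\\notag
&\alpha=\sqrt{\gamma/\gamma'},\hspace{0.25in}\sigma=\sqrt{\beta/\gamma'},\hspace{0.25in}t=\sqrt\beta+\sqrt{2L}.
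\end{align}
In this proof a prime marks a quantity computed with $\gamma'$ and $\rho'=\alpha^2\rho$ in place of $\gamma$ and $\rho$. We have
\begin{align}\label{eqn_par}
\gamma'(1-\rho')=\gamma(1-\rho)+\beta,\hspace{0.3in}\beta^2\ge2\gamma'L,\hspace{0.3in}2Z_{\gamma'}e^{-L}\le\delta .
\end{align}
For the last inequality, use $Z_{\gamma'}\le17\gamma'^2$, $\gamma'\le5\gamma L$ and $L^2\le3e^{L/2}$. These give $2Z_{\gamma'}e^{-L}\le2550\gamma^2(\delta/\gamma)^{15}\le\delta$. The first identity says that $K=e^\beta K'$.

\emph{The map.} Define a smoothed cap and its truncation by
\begin{align}\notag
P_\tau(x)=p\left(\frac{\tau-\alpha x}{\sigma}\right),\hspace{0.3in}
\phi_\tau(x)=P_\tau(x)\,1\left\{\frac{\tau-\alpha x}{\sigma}\le t\right\}.
\end{align}
Draw $n$ samples $(\tau_j,N_j,r_{ji})$ as in Algorithm~\ref{alg_RCF}, with parameter $\gamma'$. The vector $\Phi(u)$ has one constant coordinate $e^{\beta/2-\gamma'}$. For each $j$ with $\tau_j\le a'$ and each $i\le N_j$, it also has the coordinate
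\begin{align}\notag
\sqrt{e^\beta w'(\tau_j)/n}\ \,\phi_{\tau_j}(\langle r_{ji},u\rangle).
\end{align}
For the analysis, let $\tilde x=\alpha x+\sigma\xi$ and $\tilde y=\alpha y+\sigma\zeta$, where $\xi,\zeta$ are new independent standard normals. Then $\tilde x,\tilde y$ are standard normal with correlation $\rho'$, and $P_\tau(x)=\mathbf{Pr}\{\tilde x>\tau\mid x\}$.

\emph{Cost.} A nonzero value of $\phi_\tau$ is at least $p(t)$, and $EP_\tau(x)=p(\tau)$. By Markov's inequality, the cost is at most $1+n/p(t)$. The expected number of projections used is at most $n/p(a')$. Both claimed bounds follow from $p(z)\ge e^{-(z+1)^2/2}/\sqrt{2\pi}$ for $z\ge0$, because $t^2\le4\beta=O(\Lambda)$ and $a'=O(\Lambda)$.

\emph{Bias.} The mean of the estimate is
\begin{align}\notag
e^\beta\left[e^{-2\gamma'}+\int_0^{a'}W'(\tau)\,E[\phi_\tau(x)\phi_\tau(y)]\,d\tau\right].
\end{align}
Suppose first that $\phi_\tau$ is replaced by $P_\tau$. The bracket becomes the mean of the truncated estimator of Theorem~\ref{thm_RCF} at $(\gamma',\rho')$. By (\ref{eqn_par}), it differs from $K'$ by at most $Z_{\gamma'}e^{-\beta^2/(2\gamma')}K'\le Z_{\gamma'}e^{-L}K'$.

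To bound the effect of this replacement, note that
$0\le P_\tau(x)-\phi_\tau(x)\le\mathbf{Pr}\{\tilde x>\tau,\ \xi>t\mid x\}$.
On $[0,a']$ we have $0\le W'\le4\sqrt{2\pi}\gamma'e^{a'\tau-2\gamma'}$. So the replacement changes the bracket by at most
\begin{align}\notag
2\int_0^{a'}W'(\tau)\,\mathbf{Pr}\left\{\frac{\tilde x+\tilde y}2>\tau,\ \xi>t\right\}d\tau
&\le4\sqrt{2\pi\gamma'}\,e^{-2\gamma'}E\left[e^{\sqrt{\gamma'}(\tilde x+\tilde y)}1\{\xi>t\}\right]\\\notag
&=4\sqrt{2\pi\gamma'}\,K'\,p(t-\sqrt\beta)\ \le\ Z_{\gamma'}e^{-L}K'.
\end{align}
The equality holds because the exponential has mean $e^{\gamma'(1+\rho')}$, and tilting by it shifts $\xi$ by $\sqrt{\gamma'}\sigma=\sqrt\beta$. By (\ref{eqn_par}), the total bias is at most $\delta K$.

\emph{Variance.} The estimate is a constant plus the average of $n$ i.i.d.\ terms. Let $U'$ be the RCF term formed from the noisy projections $(\tilde x_i,\tilde y_i)$ of one sample, with independent noise for each $i$. The corresponding term of our estimate lies between $0$ and $e^\beta E[\,|U'|\mid\tau,N,(r_i)\,]$. By Jensen's inequality and (\ref{eqn_U2}), its second moment is at most $2Z_{\gamma'}^2e^{2\beta}e^{-\gamma'T(\rho')}$, where $T(\rho)=4(1-\rho)/(3+\rho)$.

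The function $T$ is nonnegative and 4-Lipschitz on $[-1,1]$, and $\gamma'|\rho-\rho'|\le\beta$. Hence $\gamma'T(\rho')\ge\gamma T(\rho)-4\beta$. The variance is therefore at most $2Z_{\gamma'}^2e^{6\beta}K^{4/(3+\rho)}/n$. This has the required form because $Z_{\gamma'}\le e^L$. \done

\section{A Comparison with All Feature Maps}\label{sec_opt}

Li~\cite{Li} compares methods by their variance relative to the squared similarity. In the same spirit, we call a feature map \emph{$(\epsilon,\rho_0)$-accurate} if
\begin{align}
E\left(\langle\Phi(u),\Phi(v)\rangle-K\right)^2\le\epsilon^2K^2\hspace{0.2in}\text{whenever }\ \langle u,v\rangle\ge\rho_0 .
\end{align}
Our relative variance is governed by $K^{4/(3+\rho)}/K^2=e^{\gamma\psi(\rho)}$, where
\begin{align}
\psi(\rho)=\frac{2(1-\rho^2)}{3+\rho},\hspace{0.3in}
\Psi(\rho_0):=\max_{\rho_0\le\rho\le1}\psi(\rho)=\begin{cases}\psi(\rho_0)&\text{if }\rho_0\ge2\sqrt2-3,\\ 12-8\sqrt2&\text{otherwise.}\end{cases}
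\end{align}

\begin{theorem}\label{thm_cost}
Fix $\rho_0\in[-1,1)$. Let $\gamma\to\infty$, with $0<\epsilon\le1/2$ and $\log(1/\epsilon)=o(\gamma)$.
\begin{enumerate}
\item[(a)] For every $D$, there is a nonnegative $(\epsilon,\rho_0)$-accurate feature map of cost at most $e^{(\Psi(\rho_0)+o(1))\gamma}$. It uses $e^{o(\gamma)}$ Gaussian projections in expectation.
\item[(b)] Suppose $D/\gamma\to\infty$. If $\rho_0\ge0$, every $(\epsilon,\rho_0)$-accurate feature map has cost at least $e^{(\Psi(\rho_0)-o(1))\gamma}$. For nonnegative maps, this holds for every $\rho_0$.
\item[(c)] Suppose $D/\gamma\to\infty$ and $\rho_0\ge0$. Let $\Phi$ be $(\epsilon,\rho_0)$-accurate. If $\Phi$ takes values in $\mathbb{R}^k$, or if it has cost at most $k$ and is exactly unbiased for all pairs, then $k\ge e^{(2(1-\rho_0)-o(1))\gamma}$.
\end{enumerate}
\end{theorem}

At $\rho_0=0$ the optimal exponent is $2/3$, against $2$ for dense maps. Sparse features thus need about the cube root of the number of samples that NRFF needs. Part (c) also explains why Theorem~\ref{thm_RCF} uses negative weights and Theorem~\ref{thm_smooth} has a bias: without one of the two, the exponent cannot improve.

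Negative weights place (\ref{eqn_est}) outside Theorem~\ref{thm_cost}, so we give it a separate lower bound. Consider an estimator $c+\sum_js_j\Phi_j(u)\Phi_j(v)$, with a constant $c$ and signs $s_j=\pm1$. Call it a \emph{filter scheme} if the following holds conditionally on some auxiliary randomness, which fixes the signs and the finite number of coordinates: the functions $\Phi_j$ are independent, and each $\Phi_j(u)$ is nonzero with probability at most $1/2$. RCF is a filter scheme, with auxiliary randomness $(\tau_j,N_j)_j$.

\begin{theorem}\label{thm_filter}
Fix $\gamma$, $k$, and a continuous function $V$ on $[-1,1]$. Suppose that for every $D$ there is an unbiased filter scheme with cost at most $k$ and variance at most $V(\rho)/k$ for all pairs. Then
\begin{align}
V(\rho)\ge\frac12\left(1-e^{-\gamma/3}\right)^2K^{4/(3+\rho)},\hspace{0.3in}0\le\rho<1 .
\end{align}
\end{theorem}

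In this class and range, (\ref{eqn_V}) is therefore optimal up to a factor $O(Z_\gamma^2)$.

\vspace{0.08in}

Both theorems rest on two lemmas. Let $X,Y$ be standard Gaussian vectors in $\mathbb{R}^D$ whose coordinate pairs are independent with correlation $\rho$. For square-integrable $f$, put $S_f(\rho)=E[f(X)f(Y)]$. The Hermite expansion gives $S_f(\rho)=\sum_{l\ge0}b_l\rho^l$, where $b_l\ge0$ is the squared norm of the degree-$l$ part of $f$.

Noise stability was used for hashing lower bounds in~\cite{MNP,OWZ}. In particular, O'Donnell, Wu and Zhou~\cite{OWZ} use the convexity of $\log S_f$ in $\log(1/\rho)$. We need a stronger convexity for nonnegative $f$. Its proof combines the Bochner identity of~\cite{BE} with the Hessian bound for Gaussian smoothing that is exploited in~\cite{EL}.

\begin{lemma}\label{lem_convex}
Let $f\ge0$ be square-integrable and not almost everywhere zero. On $0\le\rho\le1$, $\log S_f(\rho)$ is a convex function of $q=(1-\rho)/(1+\rho)$.
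\end{lemma}

\begin{lemma}\label{lem_support}
Let $-1/3\le\rho<1$ and $\rho_1=(1+3\rho)/(3+\rho)$. Every real $f$ with $Ef(X)^4<\infty$ satisfies
\begin{align}\label{eqn_support}
S_f(\rho_1)^2\le\mathbf{Pr}\{f(X)\ne0\}\ S_{f^2}(\rho).
\end{align}
\end{lemma}

The point $\rho_1$ satisfies $\max(0,\rho)\le\rho_1<1$, $q(\rho_1)=q(\rho)/2$, and
\begin{align}\label{eqn_rho1}
K(\rho_1)^2=K(\rho)^{4/(3+\rho)} .
\end{align}

\pf{Lemma~\ref{lem_convex}}
By approximation in $L^2$, we may assume that $f$ is bounded with compact support. Fix $0<\rho<1$ and define
\begin{align}\notag
h(x)=Ef\left(\sqrt\rho\,x+\sqrt{1-\rho}\,X\right),\hspace{0.3in}g=\nabla\log h,\hspace{0.3in}M=\nabla^2\log h .
\end{align}
The function $\log h(x)+\frac{\rho|x|^2}{2(1-\rho)}$ is the log-Laplace transform of a compactly supported positive measure. It is therefore convex, and its derivatives of each positive order are bounded. Thus
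\begin{align}\label{eqn_hess}
I-2M\preceq\left(1+\frac{2\rho}{1-\rho}\right)I=\frac1q\,I .
\end{align}
Let $\nu$ be the probability measure with density proportional to $h(x)^2e^{-|x|^2/2}$. Put $\mathcal L\varphi=-\Delta\varphi+(x-2g)\cdot\nabla\varphi$. Integration by parts gives
\begin{align}\label{eqn_ibp}
E_\nu[\varphi_1\mathcal L\varphi_2]=E_\nu[\nabla\varphi_1\cdot\nabla\varphi_2].
\end{align}
This applies to all the functions below, since they and their derivatives grow at most polynomially and $\nu$ has Gaussian tails. Define
\begin{align}\notag
H=\mathcal L\log h,\hspace{0.3in}Q=\frac{-\Delta h+x\cdot\nabla h}{h}=H+|g|^2,\hspace{0.3in}
J=E_\nu|g|^2+E_\nu\|M\|_F^2 .
\end{align}
Differentiation gives $\partial_iH=\mathcal Lg_i+((I-2M)g)_i$. By (\ref{eqn_ibp}),
\begin{align}\notag
&E_\nu H=0,\hspace{0.3in}E_\nu\left[H|g|^2\right]=2E_\nu\left[g^TMg\right],\\\notag
&E_\nu H^2=E_\nu[g\cdot\nabla H]=E_\nu\|M\|_F^2+E_\nu\left[g^T(I-2M)g\right].
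\end{align}
Hence $Cov_\nu(Q,H)=J$ and $E_\nu Q=E_\nu|g|^2\le J$. Also $E_\nu H^2\le J/q$, by (\ref{eqn_hess}) and $q<1$. The Cauchy--Schwarz inequality gives $J^2\le Var_\nu(Q)\,J/q$, and so
\begin{align}\label{eqn_fano}
Var_\nu(Q)\ge qJ\ge q\,E_\nu Q .
\end{align}
The degree-$l$ Hermite part of $h$ has squared norm $b_l\rho^l$, and $-\Delta+x\cdot\nabla$ multiplies it by $l$. So $E_\nu Q^i=\sum_ll^ib_l\rho^l/S_f(\rho)$ for $i=1,2$. With $\chi=\log S_f$, this reads $E_\nu Q=\rho\chi'$ and $Var_\nu(Q)=\rho^2\chi''+\rho\chi'$. Now (\ref{eqn_fano}) becomes $\chi''+\frac{2}{1+\rho}\chi'\ge0$. Therefore
\begin{align}\notag
\frac{d^2\chi}{dq^2}=\frac{(1+\rho)^4}{4}\left(\chi''+\frac{2}{1+\rho}\chi'\right)\ge0 .
\end{align}
The endpoints follow by continuity. \done

\pf{Lemma~\ref{lem_support}}
First let $f$ be the indicator of a set of measure $\omega>0$, so that $S_f(1)=\omega$ and $S_f(0)=\omega^2$. For $\rho\ge0$, (\ref{eqn_support}) is the midpoint case of Lemma~\ref{lem_convex}, because $q(\rho_1)=q(\rho)/2$.

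For $\rho<0$ we use Borell's reverse hypercontractivity~\cite{Borell} (see also~\cite{MORSS}). It states that $E[f_1(X)f_2(Y)]\ge\|f_1\|_{1-|\rho|}\|f_2\|_{1-|\rho|}$ for nonnegative $f_1,f_2$. This gives $S_f(\rho)\ge\omega^{2/(1+\rho)}=\omega^{1+q(\rho)}$. Lemma~\ref{lem_convex}, applied between $q=0$ and $q=1$, gives $S_f(\rho_1)\le\omega^{1+q(\rho)/2}$. Together these imply (\ref{eqn_support}).

Next let $f=\sum_{i=1}^sz_if_i$, with $z_i>0$ and $f_i$ the indicators of disjoint sets of total measure $\omega$. Since $\rho_1\ge0$, the map $f\mapsto S_f(\rho_1)^{1/2}$ is a seminorm. Therefore
\begin{align}\notag
S_f(\rho_1)^{1/2}\le\sum_{i=1}^sz_i\left(\omega S_{f_i}(\rho)\right)^{1/4}\le s\left(\omega S_{f^2}(\rho)\right)^{1/4},
\end{align}
where we used $f^2\ge z_i^2f_i$. Apply this bound to the tensor power $f^{\otimes n}$ on $\mathbb{R}^{nD}$, which takes at most $(n+1)^s$ nonzero values. Each of $S_f(\rho_1)$, $\omega$ and $S_{f^2}(\rho)$ is raised to the power $n$. Taking $n$-th roots and letting $n\to\infty$ removes the factor $s$.

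Monotone convergence extends (\ref{eqn_support}) to all $f\ge0$. For signed $f$, use $0\le S_f(\rho_1)\le S_{|f|}(\rho_1)$. \done

\pf{Theorem~\ref{thm_cost}}
(a) We save projections by tensoring, as is done for filters in~\cite{BDGL,Christiani}. Let $\ell=\log(\gamma/\epsilon)=o(\gamma)$ and $d=\lfloor\sqrt{\gamma/\ell}\rfloor$, so that $d\to\infty$. Apply Theorem~\ref{thm_smooth} with $\gamma/d$ in place of $\gamma$, and with
\begin{align}\notag
\delta=\frac{\epsilon}{4d},\hspace{0.3in}n=\left\lceil\delta^{-2}e^{C\Lambda+\Psi(\rho_0)\gamma/d}\right\rceil .
\end{align}
Here $\Lambda=O(\sqrt{\gamma\ell/d}+\ell)$ and $\log(1/\delta)=O(\ell)$ are both $o(\gamma/d)$. The resulting map is $(2\delta,\rho_0)$-accurate for the kernel $K^{1/d}$. It has cost at most $e^{(\Psi(\rho_0)+o(1))\gamma/d}$ and uses $e^{O(\gamma/d)}$ projections in expectation.

Let $\Phi$ be the tensor product of $d$ independent copies. The costs multiply and the numbers of projections add, which gives the two claimed bounds. The estimates also multiply. Their product is $K\prod_{i=1}^d(1+e_i)$, where the $e_i$ are independent and $\|e_i\|_2\le2\delta$. Expanding the product bounds the relative $L^2$ error by $(1+2\delta)^d-1\le e^{\epsilon/2}-1\le\epsilon$.

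\vspace{0.08in}

(b) Let $\Phi$ be accurate with cost at most $k$. Extend it by $\Phi(x)=\Phi(x/|x|)$ and put $\hat K=\langle\Phi(X),\Phi(Y)\rangle$. We write $E_\rho$ for the expectation over $\Phi$ and an independent $\rho$-correlated pair $(X,Y)$.

Accuracy at $u=v$ gives $E\|\Phi(u)\|^4\le9/4$. So the estimate has second moment at most $9/4$ for every pair, and the sums below converge absolutely. Let $R$ be the cosine of the angle between $X$ and $Y$. Apply Bernstein's inequality to $|X|^2$, $|Y|^2$ and $\langle X,Y\rangle$. For each fixed $\eta>0$, it gives $\mathbf{Pr}\{|R-\rho|>\eta\}=e^{-\Omega(D)}$, which is eventually below $e^{-5\gamma}$. Since $K\ge e^{-2\gamma}$, this event is negligible. Outside it, $K(R)$ is within a factor $e^{\gamma\eta}$ of $K(\rho)$. As $\eta$ is arbitrary, accuracy implies
\begin{align}\label{eqn_transfer}
E_\rho\hat K\ge K(\rho)e^{-o(\gamma)},\hspace{0.3in}E_\rho\hat K^2\le K(\rho)^2e^{o(\gamma)}\hspace{0.3in}\text{for each fixed }\rho\in(\rho_0,1).
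\end{align}

Fix such a $\rho$, with $\rho\ge-1/3$. By Lemma~\ref{lem_support} and the Cauchy--Schwarz inequality,
\begin{align}\label{eqn_sum}
\Big(E\sum_jS_{\Phi_j}(\rho_1)\Big)^2
\le\Big(E\sum_j\mathbf{Pr}_X\{\Phi_j(X)\ne0\}\Big)\Big(E\sum_jS_{\Phi_j^2}(\rho)\Big)
\le k\,E\sum_jS_{\Phi_j^2}(\rho).
\end{align}
The left side is $(E_{\rho_1}\hat K)^2$. If $\rho\ge0$, or if $\Phi$ is nonnegative, then every $S_{\Phi_i\Phi_j}(\rho)$ is nonnegative. Hence
\begin{align}\label{eqn_diag}
E_\rho\hat K^2=E\sum_{i,j}S_{\Phi_i\Phi_j}(\rho)\ge E\sum_jS_{\Phi_j^2}(\rho).
\end{align}
Combining (\ref{eqn_rho1}) with (\ref{eqn_transfer})--(\ref{eqn_diag}),
\begin{align}\notag
k\ge\frac{(E_{\rho_1}\hat K)^2}{E_\rho\hat K^2}\ge\frac{K(\rho_1)^2}{K(\rho)^2}e^{-o(\gamma)}=e^{(\psi(\rho)-o(1))\gamma}.
\end{align}
Since $2\sqrt2-3>-1/3$, the supremum of $\psi$ over the permitted $\rho$ is $\Psi(\rho_0)$.

\vspace{0.08in}

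(c) Let $\mathcal J$ be the set of $j$ for which $\Phi_j$ is not almost everywhere zero. We claim that $E|\mathcal J|\le k$. This is clear if $\Phi$ takes values in $\mathbb{R}^k$.

Suppose instead that $\Phi$ is unbiased. Give the sphere its uniform probability measure, and let $\Pi_n$ be the projection onto spherical harmonics of degree at least $n$. By unbiasedness, $E\sum_j\|\Pi_n\Phi_j\|_2^2=\mathrm{tr}(\Pi_n\mathcal K)$, where $\mathcal K$ is the integral operator with kernel $K=e^{-\gamma}\sum_l\gamma^l\langle u,v\rangle^l/l!$. The kernel $\langle u,v\rangle^l$ is positive semidefinite with trace 1, and its range consists of polynomials of degree at most $l$. Thus
\begin{align}\notag
E\sum_j\|\Pi_n\Phi_j\|_2^2\le e^{-\gamma}\sum_{l\ge n}\frac{\gamma^l}{l!}\le\frac{\gamma^n}{n!}.
\end{align}
So almost surely $\sum_n2^n\|\Pi_n\Phi_j\|_2^2<\infty$ for all $j$. A function whose spherical harmonic components decay geometrically agrees almost everywhere with a real analytic function~\cite{Seeley}. The zero set of a nonzero analytic function on the sphere has measure zero. Hence $\Phi(X)$ has exactly $|\mathcal J|$ nonzeros almost surely, and the claim follows.

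Now fix $\rho\in(\rho_0,1)$. The Cauchy--Schwarz inequality, the bound $S_f(0)\le S_f(\rho)$, (\ref{eqn_diag}) and (\ref{eqn_transfer}) give
\begin{align}\notag
\frac14\le\Big(E\sum_{j\in\mathcal J}E_X\Phi_j(X)^2\Big)^2\le k\,E\sum_jS_{\Phi_j^2}(0)\le k\,E_\rho\hat K^2\le k\,K(\rho)^2e^{o(\gamma)}.
\end{align}
Let $\rho$ decrease to $\rho_0$. \done

\pf{Theorem~\ref{thm_filter}}
If a random variable $U$ is nonzero with probability at most $1/2$, then $(EU)^2\le EU^2/2$, so $Var(U)\ge EU^2/2$. Apply this to each coordinate, conditionally on the auxiliary randomness. Independence and the law of total variance give
\begin{align}\notag
E\sum_j\Phi_j(u)^2\Phi_j(v)^2\le2V(\langle u,v\rangle)/k .
\end{align}
Taking $u=v$ shows that the fourth moments needed in Lemma~\ref{lem_support} are finite. With the Cauchy--Schwarz inequality, it also gives $E\|\Phi(u)\|^2\le\sqrt{2V(1)}$, so the sums below converge absolutely. We have $0\le S_{\Phi_j}(0)\le S_{\Phi_j}(\rho_1)$. Unbiasedness and (\ref{eqn_sum}) therefore yield
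\begin{align}\notag
E_{\rho_1}K(R)-E_0K(R)=E\sum_js_j\left(S_{\Phi_j}(\rho_1)-S_{\Phi_j}(0)\right)
\le E\sum_jS_{\Phi_j}(\rho_1)\le\sqrt{2E_\rho V(R)} .
\end{align}
Letting $D\to\infty$ gives $K(\rho_1)-K(0)\le\sqrt{2V(\rho)}$. Since $\rho_1\ge1/3$, we have $K(0)\le e^{-\gamma/3}K(\rho_1)$. The result follows from (\ref{eqn_rho1}). \done

\section{Conclusion}

The large variance of NRFF on dissimilar pairs can be avoided with sparse features. Random caps reach variance $K^{4/(3+\rho)}$ per nonzero, up to a factor polynomial in $\gamma$. Their smoothed version attains the best exponent of any feature map in high dimension, on every range $\rho\ge\rho_0\ge0$.

These results concern the number of nonzeros at small kernel values. The feature dimension is much larger than the number of nonzeros, the constant $C$ in Theorem~\ref{thm_smooth} is large, and we have not run classification experiments. For maps with entries of both signs that must be accurate on the whole sphere, our bounds place the optimal exponent between $2/3$ and $12-8\sqrt2\approx0.686$. We leave its exact value open.

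\end{document}
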